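\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Non-Regular CEO Problem with Interaction:\\ Rate, Rounds, and Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic CEO problem when an unlimited number of agents speak in $k$ rounds and hear all earlier messages. The source has a bounded density on $[0,1]$ that is bounded below on some interval. Each observation has a density on an interval that moves smoothly and monotonically with the source. Let $D$ be the distortion and $\ell=\frac12\log(1/D)$. When the observation density is Lipschitz and bounded below on its support, as for uniform or truncated Gaussian noise, we determine the minimum sum rate $R$ for small $D$ up to constant factors, uniformly in $k$. It is of order $k\ell e^{\ell/k}$ for $k\le\ell$ and of order $\ell+\ell^2/\log(ek/\ell)$ for $k\ge\ell$. In particular, a fixed number $k$ of rounds gives distortion of order $(\log R/R)^{2k}$. When $k/\ell\to\infty$ we find the exact leading term, also for densities that vanish polynomially at their end points. With unlimited rounds and uniform noise, the agents need asymptotically twice the rate of agents who convene. Achievability uses a sequence of clock auctions. The converse shows that every low-rate protocol can be simulated by a strategy for the egg-dropping puzzle.
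\end{abstract}

\begin{IEEEkeywords}
multiterminal source coding, interactive communication, mean-square error, non-regular estimation, round complexity
\end{IEEEkeywords}

\section{Introduction}
Suppose the chief executive officer (CEO) of a firm wants to know what each of many projects will cost. Each subordinate holds an assessment that is wrong by at most a known margin, so the extreme assessments are the valuable ones. If the subordinates write separate reports, none of them knows whether his own assessment is extreme, and most of what the CEO reads is useless. She could instead hold a meeting, hear a few opinions, and ask whether anyone has a lower figure. Every word spoken still takes up her attention, and there is time for only so many questions. How much does such a meeting help, and how long must it last?

Berger, Zhang, and Viswanathan \cite{BZV} introduced the CEO problem to measure what is lost when agents cannot pool their data. For discrete sources the error probability decays exponentially in the sum rate $R$. For Gaussian sources and noise the mean squared error (MSE) decays only as $1/R$ \cite{VB,Oohama}, whereas agents who convene achieve $e^{-2R}$. Vempaty and Varshney \cite{VV} proposed non-regular models with bounded support as an intermediate case and stated a $1/R^2$ law, which Seo and Varshney \cite{SV} extended to other distortion measures. In all of these works each agent speaks once.

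Interactive source coding goes back to Kaspi \cite{Kaspi}, and Ma and Ishwar \cite{MI} showed that interaction can change the scaling laws of function computation. In the quadratic Gaussian CEO problem, however, it does not reduce the sum rate \cite{PRT}. The closest earlier result for non-regular models is due to Duchi, Jordan, Wainwright, and Zhang \cite[Prop.~3]{DJWZ}. For $L$ agents who each hold one sample of a uniform location family, they showed that the centralized accuracy can be reached interactively with $O(\log^2L)$ bits and requires $\Omega(\log L)$ bits. Boyle, Ren, Walsh, and Weber \cite{BRWW} studied the rate and delay of interactive quantizers for computing an extremum. Braverman and Oshman \cite{BO} proved that computing the AND of $L$ bits reveals $\Omega(\log L)$ bits, because the transcript must point to a player who holds a zero. To our knowledge, no converse for the non-regular CEO problem has accounted for the number of rounds.

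We determine the tradeoff between rate, rounds, and distortion for observation densities that jump at the ends of a moving support (Property~\ref{prop:edge} with $\gamma=1$). The answer is tight up to constants for every number of rounds. Each additional round raises the polynomial order of decay by two. About $\log(1/D)$ rounds give the stretched exponential $D=e^{-\Theta(\sqrt R)}$, and exponential decay requires a number of rounds that is polynomial in $1/D$. When the number of rounds is much larger than $\log(1/D)$, we obtain the exact leading term, also for densities that vanish like a power at their end points.

The reason for these laws is as follows. An agent is useful mainly when it reveals that its observation lies near an end of the support. This is expensive, since the rare agent who can say so must be singled out, while silence is nearly free. The CEO thus faces the egg-dropping puzzle \cite{Boardman}, in which one locates a threshold by tests and pays only for the eggs that break. The main work of the paper is to show that general codes, with arbitrarily many weak messages and with agents who speak repeatedly, are subject to the same counting bounds.

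Sec.~\ref{sec:prob} formulates the problem and states the results. Sec.~\ref{sec:direct} gives the coding scheme, Sec.~\ref{sec:converse} proves the converse, and Sec.~\ref{sec:disc} discusses what remains open.

\section{Problem Description and Main Result}
\label{sec:prob}
The source $\{X(t)\}$ is i.i.d.\ on $[0,1]$. Its density $f_X$ is bounded, and is bounded away from zero on some interval. Agent $i\in\{1,\dots,L\}$ observes $\{Y_i(t)\}$. Given the source, all observations are independent, and $Y_i(t)$ has density $W_{X(t)}$. We consider channels of the following form.

\begin{property}
\label{prop:edge}
For some $\gamma\ge1$,
\[
W_x(y)=w(x,y)\,(y-a(x))^{\gamma-1}(b(x)-y)^{\gamma-1}\quad\text{for } a(x)<y<b(x),
\]
and $W_x(y)=0$ otherwise. The function $w$ is Lipschitz, bounded, and bounded away from zero on $[0,1]\times\mathbb R$. The end points $a<b$ are continuously differentiable on $[0,1]$, $a'$ never vanishes, and either $b'$ never vanishes or $b$ is constant.
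\end{property}

In round $j$ of a \emph{$k$-round code} of block length $n$, all agents speak simultaneously. Agent $i$ sends a message $U_{ij}$ from a finite set $\mathcal U_{ij}$. This message is a function of $Y_i^n$ and of the transcript $\Pi_{j-1}$ of all messages from earlier rounds. Equivalently, the CEO broadcasts what she has heard after each round, at no cost. She forms $\hat X^n$ from $\Pi=\Pi_k$. The sum rate and the distortion are
\[
\frac1n\sum_{i,j}\log|\mathcal U_{ij}|\qquad\text{and}\qquad\frac1n\sum_{t=1}^n\E\big(X(t)-\hat X(t)\big)^2 .
\]
Let $R_k(D)$ be the infimum of the sum rate over all $n$, all $L$, and all $k$-round codes with distortion at most $D$. Let $R_\infty=\inf_kR_k$. The classical CEO problem is the case $k=1$.

Logarithms are natural, and throughout
\[
\ell\triangleq\tfrac12\log(1/D).
\]
Agents who convene can learn the source to any accuracy and quantize it, so they need rate $\ell+O(1)$. The letters $c$ and $C$ denote positive constants that depend only on $f_X$ and $W$ and may change from line to line. The symbols $O(\cdot)$ and $\asymp$ hide only such constants.

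\begin{theorem}
\label{thm:order}
Suppose Property~\ref{prop:edge} holds with $\gamma=1$. There is $D_0>0$ such that, for all $D\le D_0$ and all $k\in\{1,2,\dots,\infty\}$,
\begin{equation}
R_k(D)\asymp
\begin{cases}
k\,\ell\,e^{\ell/k}, & k\le\ell,\\[1mm]
\ell+\dfrac{\ell^2}{\log(ek/\ell)}, & k\ge\ell .
\end{cases}
\end{equation}
The second case holds for every $\gamma\ge1$.
\end{theorem}

For $\tau>0$ define
\[
\Psi(\ell,\tau)\triangleq\sum_{i\ge0}(\ell-i\tau)_+=\int_0^\ell\lceil u/\tau\rceil\,du ,\qquad \Psi(\ell,\infty)\triangleq\ell .
\]

\begin{theorem}
\label{thm:exact}
Suppose Property~\ref{prop:edge} holds with any $\gamma\ge1$. If $D\to0$ and $k/\ell\to\infty$, then
\begin{equation}
R_k(D)=(1+o(1))\Big[\ell+\gamma\,\Psi\big(\ell,\log(k/\ell)\big)\Big].
\end{equation}
In particular, $R_\infty(D)=(1+o(1))\,\frac{1+\gamma}{2}\log(1/D)$.
\end{theorem}

The term $\ell$ in Theorem~\ref{thm:exact} is the cost of describing the source. Each term of $\gamma\Psi$ is the cost of singling out one agent. With $k=\lceil D^{-\kappa/2}\rceil$ rounds, for fixed $\kappa>0$, the ratio of $R_k(D)$ to the rate of agents who convene tends to
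\[
1+\gamma\sum_{i\ge0}(1-i\kappa)_+ .
\]
The least possible ratio, $1+\gamma$, is reached exactly when $\kappa\ge1$.

For fixed $k$ and $\gamma=1$, Theorem~\ref{thm:order} says that the optimal distortion is of order $(\log R/R)^{2k}$, with constants now depending on $k$. At $k=1$ this gives $R^2D\to\infty$, which contradicts the $1/R^2$ law stated in \cite{VV,SV}. The upper bound of \cite{VV} is proportional to $I(Y;U|X)^2$ for a test channel with output $U$. The test channels exhibited there add finitely-valued noise to $Y$, and this makes $I(Y;U|X)$ infinite.

\subsection{Examples of Observation Channels Satisfying Property~\ref{prop:edge}}
\begin{example}
Additive uniform noise and additive truncated Gaussian noise have $\gamma=1$. The optimal distortion is of order $(\log R/R)^4$ with two rounds. It is $e^{-(1+o(1))R}$ with unlimited rounds, compared with order $e^{-2R}$ for agents who convene.
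\end{example}

\begin{example}
Additive parabolic noise and additive cosine noise have $\gamma=2$, and additive $\mathrm{Beta}(\gamma,\gamma)$ noise realizes every $\gamma\ge1$. For $\gamma>2$ the Fisher information is finite, yet unlimited interaction gives the exponential decay $D=e^{-(2+o(1))R/(1+\gamma)}$.
\end{example}

\section{Direct Coding Theorem}
\label{sec:direct}
The scheme maintains a public upper bound on $a(X)$ and improves it in stages, using a larger group of fresh agents in each stage. As in \cite{DJWZ}, an agent speaks only to improve the current record. Within a stage a threshold rises like an auction clock, a device also used in \cite{BGPW}.

\subsection{Entropy coding}
It suffices to describe a protocol for one source letter with finitely many agents and finite message sets. Run it on $n$ letters in parallel, and let each agent compress its $n$ messages of round $j$ given the earlier transcript, which everyone knows. By the source coding theorem, any sum rate above
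\begin{equation}
\label{eq:entropy}
\sum_{i,j}H(U_{ij}|\Pi_{j-1})
\end{equation}
gives vanishing error probability as $n\to\infty$. The distortion is bounded, so these errors have vanishing effect. We call \eqref{eq:entropy} the rate of the protocol.

\subsection{One stage of the protocol}
By Property~\ref{prop:edge}, $W_x(y)\le C(y-a(x))^{\gamma-1}$ for $y>a(x)$, and $\Pr\{Y\le a(x)+z\,|\,X=x\}\ge cz^\gamma$ for $0\le z\le b(x)-a(x)$. Hence the minimum $Y_{\min}$ of at least $\delta^{-\gamma}$ observations satisfies
\begin{equation}
\label{eq:min}
\Pr\{Y_{\min}-a(X)>u\delta\}\le e^{-cu^\gamma},\qquad u\ge0 .
\end{equation}
Call a function $B$ of the transcript a \emph{bound of precision $\delta$} if
\[
a(X)\le B\le\max a\qquad\text{and}\qquad \Pr\{B-a(X)>u\delta\}\le C_0e^{-c_0u}\ \text{ for all }u\ge0 .
\]
Fix $c_0$ and $C_0$ so that the constant $\max a$ has precision $1$, and so that \eqref{eq:min} gives precision $\delta$ to $\min\{\max a,\delta\lceil Y_{\min}/\delta\rceil\}$.

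\begin{proposition}
\label{prop:stage}
Let $0<\delta\le1$ and $\rho\ge e$. A bound of precision $\rho\delta$ can be turned into a bound of precision $\delta$
\begin{enumerate}
\item[(a)] in $r=1$ round, at rate at most $C\rho^\gamma\log(\rho/\delta)$;
\item[(b)] in $r=1+\lceil\rho\log^3\rho\rceil$ rounds, at rate at most
$(1+C/\log\rho)\big(\gamma\log(1/\delta)+\log r+C\big)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $B$ be the given bound. Take $\lceil\delta^{-\gamma}\rceil+1\le3\delta^{-\gamma}$ fresh agents and the thresholds
\[
T_l=B-(r-l)\,\delta/\log\rho,\qquad l=1,\dots,r .
\]
In round $l$, if nobody has yet reported in this stage, every agent with $Y_i\le T_l$ reports the integer $v=\lceil T_l/\delta\rceil-\lceil Y_i/\delta\rceil$. Every other message is a symbol for silence. If anyone reports, then the agent with the smallest observation does. If nobody reports, then $Y_{\min}>B$. In either case $\min\{B,\delta\lceil Y_{\min}/\delta\rceil\}$ becomes public, and it has precision $\delta$.

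Let $N'$ be the number of reports in the first round and $N''$ the number in later rounds. Put $G=(B-a(X))/(\rho\delta)$ and $g_0=(r-1)/(\rho\log\rho)$, so that $T_1-a(X)=\rho\delta(G-g_0)$. The fresh observations are independent of $B$ given $X$, so
\begin{equation}
\label{eq:Nprime}
\E[N'(1+G)]\le C\rho^\gamma\,\E\big[(G-g_0)_+^\gamma(1+G)\big]\le C\rho^\gamma e^{-c_0g_0/2}.
\end{equation}
In case (b) we have $g_0\ge\log^2\rho$, and the right side is at most $C/\log\rho$.

In case (a), $N''=0$. In case (b), every later reporter except the lowest lies within $\delta/\log\rho$ above the minimum $Y'_{\min}$ of the other agents. For a given agent, \eqref{eq:min} shows that this has probability at most
\[
C\,\frac{\delta}{\log\rho}\,\E\big(Y'_{\min}-a(X)+\delta\big)^{\gamma-1}\le\frac{C\delta^\gamma}{\log\rho}.
\]
Therefore $\E N''\le1+C/\log\rho$.

An agent's contribution to \eqref{eq:entropy} is at most the entropy of its whole sequence of messages. A first-round report has $0\le v\le1+\rho G$, and a later report has $v\in\{0,1\}$. Assign weight $1-\delta^\gamma/2$ to silence throughout, weight $\delta^\gamma e^{-v/\rho}/(8\rho)$ to the first-round report $v$, and weight $\delta^\gamma/(8r)$ to each of the $2(r-1)$ later reports. The weights sum to at most one, so the entropy is at most the expected negative logarithm of the weight. Summing over agents, the rate is at most
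\[
3+\E[N'+N'']\Big(\gamma\log\frac1\delta+\log\big(8\max\{\rho,r\}\big)\Big)+\E[N'(1+G)] .
\]
Both claims now follow from \eqref{eq:Nprime} and the bound on $\E N''$.
\end{proof}

\subsection{Estimation scheme and choice of parameters}
From a final bound $B$ of precision $e^{-\ell'}$, the CEO forms $\hat X=a^{-1}(B)$. Since $a^{-1}$ is Lipschitz, the MSE is at most $Ce^{-2\ell'}$. This is less than $D$ for $\ell'=\ell+C$.

For $k\le\ell$, use $k$ stages of type (a) with $\rho=e^{\ell'/k}$ and $\delta=\rho^{-1},\dots,\rho^{-k}$. This gives
\begin{equation}
\label{eq:short}
R_k(D)\le Ck\ell e^{\gamma\ell/k}.
\end{equation}
Taking $\lfloor\ell\rfloor$ rounds in \eqref{eq:short} gives $R_k(D)\le C\ell^2$ for all $k\ge\ell$. This proves the upper bounds of Theorem~\ref{thm:order} when $k/\ell$ is bounded.

Now let $\tau=\log(k/\ell)$ be large. Set
\[
\log\rho=\min\{\ell',\ \tau-3\log\tau-1\},\qquad m=\lceil\ell'/\log\rho\rceil,\qquad \delta_i=e^{-\ell'}\rho^{m-i}.
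\]
Use $m$ stages of type (b) with precisions $\delta_1,\dots,\delta_m$. In the first stage, replace $\rho$ by $\max\{e,1/\delta_1\}\le\rho$. There are at most $\ell$ stages, each of at most $e^\tau$ rounds, so $k$ rounds suffice.

The first stage has rate at most $(1+\gamma)\log(1/\delta_1)+C\log\ell$. As $\ell,\tau\to\infty$, stage $i\ge2$ has rate at most $(1+o(1))(\gamma\log(1/\delta_i)+\log\rho)$. Also
\[
\log(1/\delta_1)+(m-1)\log\rho=\ell',\qquad \sum_{i=1}^m\log(1/\delta_i)=\Psi(\ell',\log\rho).
\]
By Proposition~\ref{prop:psi} in the Appendix, the total rate is at most $(1+o(1))[\ell+\gamma\Psi(\ell,\tau)]$. This proves the upper bound in Theorem~\ref{thm:exact}, and with it the remaining upper bound in Theorem~\ref{thm:order}.

\section{Converse Coding Theorem}
\label{sec:converse}
We first reduce a block code to a protocol for one letter. We then simulate that protocol by an egg-dropping strategy, and count the outcomes that such a strategy can have.

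For a density $V$, write $V(\phi)=\int V\phi\,dy$. The squared Hellinger distance is $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is jointly convex and is at most the relative entropy. A subscript $x$ denotes conditioning on $X=x$.

\subsection{The cost of describing the noise}
A \emph{protocol} for one letter is a family of kernels $K_{ij}(u|y,\Pi_{j-1})$ with finite output sets. In round $j$ the agents draw their messages independently from these kernels, with $y=Y_i$. Put
\[
q_{ij}(y)=\prod_{l\le j}K_{il}(U_{il}|y,\Pi_{l-1}).
\]
Given $X=x$, the joint density of the observations and $\Pi_j$ is $\prod_iW_x(y_i)q_{ij}(y_i)$. This is the usual rectangle property \cite{BJKS}. It shows that the observations remain independent given $x$ and $\Pi_j$. Consequently
\[
J_i(x)\triangleq I(Y_i;\Pi|X=x)=\sum_jJ_{ij}(x),\qquad J_{ij}(x)\triangleq I(Y_i;U_{ij}|\Pi_{j-1},X=x).
\]
Let $J(x)=\sum_iJ_i(x)$, and call $J=\E J(X)$ the \emph{noise cost} of the protocol. The next lemma is the genie argument of \cite{BZV,VB,VV}.

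\begin{lemma}
\label{lem:single}
Suppose a $k$-round code has sum rate $R$ and distortion at most $D$. For every $\beta>1$ there is a $k$-round protocol with MSE at most $\beta D$ and $J\le\frac{\beta}{\beta-1}(R-\ell+C)$.
\end{lemma}

\begin{proof}
The Shannon lower bound and the conditional independence of the observations give
\[
nR\ge H(\Pi)\ge I(X^n;\Pi)+I(Y_1^n,\dots,Y_L^n;\Pi|X^n)\ge n(\ell-C)+\sum_{t,i}I(Y_i(t);\Pi|X^n).
\]
Fix $t$ and the source letters at all other times. Each agent's observations at the other times then act as private randomness, so the code becomes a protocol for $X(t)$. Kernels on histories of probability zero are defined arbitrarily. Averaged over the choices just made, the MSE is at most $D$ and the noise cost is at most $R-\ell+C$. The choices with MSE at most $\beta D$ have probability at least $1-1/\beta$, so one of them has the stated cost.
\end{proof}

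Fix $x$ and an agent $i$, and drop the index $i$ from $q_{ij}$. Given $\Pi_j$, the observation $Y_i$ has density $W_x\lambda_j$, where
\[
\lambda_j(y)=q_j(y)/W_x(q_j).
\]
Thus $\Lambda_j=\lambda_j(Y_i)$ is the density of the law of $(Y_i,\Pi_j)$ with respect to the product $P^\times$ of its marginals, and $\E_x\log\Lambda_k=J_i(x)$. Stopping times below refer to the filtration generated by $(Y_i,\Pi_j)$.

\begin{lemma}
\label{lem:mart}
The following hold given $X=x$.
\begin{enumerate}
\item[(a)] $\E_x(\log\Lambda_\sigma-1)_+\le J_i(x)$ for every stopping time $\sigma\le k$.
\item[(b)] The sequence $1/\Lambda_j$ is a supermartingale.
\item[(c)] If $V\le2W_x$ is a probability density, then $\Pr_x\{\min_jV(\lambda_j)<1/2\}\le8J_i(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under $P^\times$, $\Lambda_j$ is a martingale with mean one. The function $\lambda(\log\lambda-1)_+$ is convex and is at most $\lambda\log\lambda-\lambda+1$. Optional stopping gives (a). Part (b) holds for every likelihood ratio process. For (c), note that $V(\lambda_j)=\E_x[V(Y_i)/W_x(Y_i)\,|\,\Pi_j]$ is a martingale with mean one. Pinsker's inequality gives $\E_x(V(\lambda_k)-1)^2\le2J_i(x)$, and the maximal inequality finishes the proof.
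\end{proof}

\subsection{Cells, edge zones, and exposed agents}
Let $S\subset[0,1]$ be an interval of length $\delta$ with midpoint $x_S$. Given parameters $\Delta\ge\delta$ and $M\ge4$, put
\[
\epsilon=\delta+(\gamma-1)\delta/\Delta+M\Delta^\gamma .
\]
We always assume that $\epsilon$ is below a sufficiently small constant depending only on $W$.

The \emph{edge zone} $E_S$ has a lower part, the points within distance $\Delta-\delta$ of $a(S)$, and an upper part, defined in the same way from $b(S)$. The upper part is omitted if $b$ is constant. Let $V_S$ be the density $W_{x_S}$ conditioned on the complement of $E_S$.

On the lower part, $|y-a(x)|\le C_1\Delta$ for all $x\in S$, where $C_1$ is a constant. There we define
\[
\bar W_S(y)=w(x_S,y)(b(x_S)-y)^{\gamma-1}(C_1\Delta)^{\gamma-1},\qquad
\chi_x(y)=\one\{y>a(x)\}\min\Big\{1,\frac{y-a(x)}{C_1\Delta}\Big\}^{\gamma-1}.
\]
On the upper part we define them symmetrically. For each $y$, the number $\chi_x(y)\in[0,1]$ is monotone in $x$. Property~\ref{prop:edge} gives, for $x\in S$,
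\begin{align}
W_x&=(1+O(\epsilon))\,V_S\quad\text{off }E_S,\label{eq:F1}\\
W_x&=(1+O(\delta))\,\bar W_S\chi_x\quad\text{on }E_S,\qquad \int_{E_S}\bar W_S\le C\Delta^\gamma .\label{eq:F2}
\end{align}
If $\gamma=1$ and $\Delta=\delta$, the error in \eqref{eq:F1} is $O(\delta)$. By \eqref{eq:F1} and \eqref{eq:F2}, for $x\in S$ and $\phi\ge0$,
\begin{equation}
\label{eq:F3}
\phi\le2M\,V_S(\phi)\text{ on }E_S\quad\Longrightarrow\quad\int|W_x-V_S|\,\phi\le C\epsilon\,V_S(\phi).
\end{equation}

Now take an interval $S_0$ and nested partitions $\mathcal P_0=\{S_0\},\mathcal P_1,\dots,\mathcal P_k$. The \emph{cells} of $\mathcal P_j$ are intervals of length $\delta_j$ with parameters $\Delta_j$, $M_j$, and $\epsilon_j$. We require $\Delta_j-\delta_j$ to be independent of $j$ and $M_j$ to be nondecreasing. If $S\subset S'$ are cells and $x\in S$, then $E_S\subset E_{S'}$, and \eqref{eq:F1} gives
\begin{equation}
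\label{eq:nest}
V_{S'}\le2V_S,\qquad V_S\le2W_x .
\end{equation}
Fix $x\in S_0$ and let $S_j$ be the cell of $\mathcal P_j$ that contains $x$. The \emph{candidates} of round $j$ are the cells of $\mathcal P_j$ inside $S_{j-1}$.

Each agent has a \emph{state} $g$, which is a function of $y$ and is initially identically one. Suppose that in round $j$ the agent has state $g$ and kernel $K(u|y)$. For each message $u$ and each candidate $S$, define
\[
g^u(y)=g(y)K(u|y),\qquad A^S_u=\{y\in E_S:\ g^u(y)>M_jV_S(g^u)\}.
\]
After the agent sends $u$, its state becomes $g^u\one\{y\notin A_u^{S_j}\}$. If $Y_i\in A_u^{S_j}$, we say that the agent is \emph{exposed} in round $j$. Let $N_j$ be the number of agents exposed in round $j$. The \emph{record} consists of the transcript together with the identities, exposure rounds, and observations of the exposed agents. Exposure is only a device of the analysis and does not alter the protocol.

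The state after round $j$ is determined by $x$ and $\Pi_j$. It equals $q_j$, except that it vanishes at those $y$ that would have been exposed. All such $y$ lie in $E_{S_0}$. An agent is therefore exposed at most once. By the rectangle property, given $x$ and the record so far, the unexposed agents have independent observations with densities $W_xg/W_x(g)$.

At the start of round $j$ we have $g\le M_{j-1}V_{S_{j-1}}(g)$ on $E_{S_{j-1}}$, by construction. So \eqref{eq:F3} and \eqref{eq:nest} give, for every candidate $S$,
\begin{equation}
\label{eq:inv}
g\le2M_jV_S(g)\ \text{ on }E_S,\qquad W_x(g)\le4V_S(g).
\end{equation}

\subsection{Simulation by egg dropping}
The simulator produces a record without having any observations. In round $j$ it makes two independent draws for each unexposed agent and each candidate $S$.
\begin{itemize}
\item It draws a \emph{default message} from the distribution $p(u)=V_S(g^u)/V_S(g)$.
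\item It draws at most one \emph{egg} $(u,y)$ from the sub-probability density
\begin{equation}
\label{eq:egg}
\bar W_S(y)\,g^u(y)\,\one\{y\in A_u^S\}/V_S(g).
\end{equation}
By \eqref{eq:F2} and \eqref{eq:inv}, the total mass is at most $C\epsilon_j\le1$. The egg carries a mark that is uniform on $[0,1]$, and it \emph{breaks} if the mark is less than $\chi_x(y)$.
\end{itemize}
If the agent's egg for the true cell $S_j$ breaks, the agent sends $u$ and is exposed with observation $y$. Otherwise it sends its default message for $S_j$. Agents exposed earlier follow the protocol with their recorded observations. States are updated as before, so \eqref{eq:inv} still holds. By \eqref{eq:nest}, $V_S(g)$ stays positive for unexposed agents.

Once its random seed is fixed, the simulator depends on $x$ only through the cells $S_j$ and the sets of broken eggs. Each egg breaks on an initial or a final segment of values of $x$, and we call these two \emph{types}. Among the eggs of one round and one type, the number that break determines which ones break.

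The \emph{output} of an agent in a round is its message, together with its observation if it is exposed in that round. Let $\Gamma_j(x)$ be the sum over agents of the squared Hellinger distances between the real and simulated conditional laws of the round-$j$ output, averaged over the real record of the earlier rounds.

\begin{lemma}[Simulation]
\label{lem:sim}
The total variation distance $T(x)$ between the real and simulated records satisfies
\[
T(x)^2\le49\sum_j\Gamma_j(x),\qquad \Gamma_j(x)\le C\epsilon_j\Big(\sum_iJ_{ij}(x)+\E_xN_j\Big).
\]
The constant does not depend on $k$ or $L$.
\end{lemma}

\begin{proof}
In both processes, the outputs of one round are independent given $x$ and the earlier record. The first inequality is therefore Proposition~\ref{prop:chain} in the Appendix.

For the second, previously exposed agents contribute nothing. Fix the earlier record and an unexposed agent. Write $S=S_j$, $A_u=A_u^S$, $\epsilon=\epsilon_j$, and $K_y=K(\cdot|y)$. Scale $g$ so that $V_S(g)=1$. By \eqref{eq:F3} and \eqref{eq:inv}, $W_x(g)=1+O(\epsilon)$. Define
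\[
\nu=\frac{W_xg}{W_x(g)},\qquad \nu^0=V_Sg,\qquad \omega=|\nu-\nu^0|,\qquad \tilde K(u|y)=K(u|y)\one\{y\notin A_u\}.
\]
Both $\nu^0$ and $\omega$ are at most $C\nu$. Applying \eqref{eq:F3} to $g$ and to $g\tilde K(u|\cdot)$ gives
\begin{equation}
\label{eq:omega}
\int\omega\le C\epsilon,\qquad \int\omega\,\tilde K(u|\cdot)\le C\epsilon\,p(u).
\end{equation}

Let $\alpha$ and $\alpha'$ be the real and simulated probabilities of exposure. The real density of an exposure $(u,y)$ is $\nu(y)K(u|y)\one\{y\in A_u\}$. By \eqref{eq:F2}, the simulated density is $1+O(\epsilon)$ times this. So exposures contribute at most $C\epsilon^2\alpha$ to the squared Hellinger distance, and $\alpha'\le C\min\{\alpha,\epsilon\}$.

The agent sends $u$ without exposure with real probability $P(u)=\int\nu\tilde K(u|\cdot)$ and simulated probability $(1-\alpha')p(u)$. Since $\nu^0$ vanishes on $A_u$, we have $p(u)=\int\nu^0\tilde K(u|\cdot)$. As $\nu$ and $\nu^0$ both integrate to one,
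\[
P(u)-p(u)=\int(\nu-\nu^0)\big(\tilde K(u|\cdot)-p(u)\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:omega} give
\begin{align*}
(P(u)-p(u))^2&\le\int\omega\Big(\sqrt{\tilde K(u|\cdot)}+\sqrt{p(u)}\Big)^2\int\omega\Big(\sqrt{\tilde K(u|\cdot)}-\sqrt{p(u)}\Big)^2\\
&\le C\epsilon\,p(u)\int\omega\Big(\sqrt{\tilde K(u|\cdot)}-\sqrt{p(u)}\Big)^2 .
\end{align*}
In particular $P(u)=0$ whenever $p(u)=0$. For the other $u$, use $(\sqrt P-\sqrt p)^2\le(P-p)^2/p$. Also
\[
\sum_u\Big(\sqrt{\tilde K(u|y)}-\sqrt{p(u)}\Big)^2\le2d_H^2(K_y,p)+2\sum_uK(u|y)\one\{y\in A_u\},
\]
and the last sum integrates against $\omega$ to at most $C\alpha$. Replacing $p$ by $(1-\alpha')p$ costs a factor of two and an added term $2\alpha'^2\le C\epsilon\alpha$. The squared Hellinger distance for this agent is therefore at most
\begin{equation}
\label{eq:onestep}
C\epsilon\Big(\alpha+\int\omega(y)\,d_H^2(K_y,p)\,dy\Big).
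\end{equation}

Let $P^*$ be the law of $U_{ij}$ given $x$ and $\Pi_{j-1}$. Since $p=\int\nu^0(y)K_y\,dy$, the triangle inequality and convexity give
\begin{equation}
\label{eq:recenter}
\int\nu\,d_H^2(K_y,p)\le2\int(\nu+\nu^0)\,d_H^2(K_y,P^*)\le C\int\nu\,d_H^2(K_y,P^*).
\end{equation}
The density $\nu$ is the conditional density of $Y_i$ given the record. So the average of the last integral is at most the expected relative entropy of $K_{Y_i}$ from $P^*$, which is $J_{ij}(x)$. The averages of $\alpha$ sum over agents to $\E_xN_j$.
\end{proof}

\subsection{Many rounds}
Here $\gamma\ge1$ is arbitrary. We show that at each scale a certain number of agents must be singled out, and then integrate over scales.

\begin{proposition}
\label{prop:many}
Fix $0<\zeta\le1/20$. As $D\to0$, uniformly over finite $k\ge\zeta^2\ell/4$,
\[
R_k(D)\ge\ell-C+(1-12\zeta-o(1))\,\gamma\,\Psi(\ell,\tau'),\qquad \tau'=\log\frac{8k}{\zeta^2\ell}.
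\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:single} with $\beta=\ell$. The protocol satisfies $|\hat X-X|\le\ell e^{-\ell}$ with probability $1-o(1)$. It suffices to show that $J\ge(1-12\zeta-o(1))\gamma\Psi(\ell,\tau')$, and we may assume $J\le\ell^3$. Let $m(v)$ be the expected number of agents with $\log\Lambda_k>v$. Lemma~\ref{lem:mart}(a) gives
\begin{equation}
\label{eq:layer}
\int_1^\infty m(v)\,dv\le J .
\end{equation}

Fix $s\in[\zeta\ell,(1-\zeta)\ell]$. All estimates below are uniform in $s$. Cut $[0,1]$ into $\lceil e^s\rceil$ equal intervals. Run the construction on the interval $S_0$ that contains $X$, with $\mathcal P_j=\{S_0\}$ and
\[
\Delta_j=e^{-(1-\zeta)s},\qquad M_j=M=e^{\gamma(1-2\zeta)s}\qquad\text{for all }j .
\]
Then $\epsilon_j=\epsilon\le Ce^{-\zeta^2\ell}$. Write $V=V_{S_0}$, $E=E_{S_0}$, and $N=\sum_jN_j$.

\emph{Upper bound on $\E N$.} An agent exposed in round $\sigma$ has $Y_i\in E$ and $\Lambda_\sigma>MV(\lambda_\sigma)$. If also $\Lambda_\sigma\le M/2$, then $V(\lambda_\sigma)<1/2$. By a change of measure to $P^\times$ and Lemma~\ref{lem:mart}(c), this case has probability at most
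\[
\tfrac M2\,\Pr{}_x\{Y_i\in E\}\cdot8J_i(x)\le C\epsilon J_i(x).
\]
If instead $\Lambda_\sigma>M/2$, then Lemma~\ref{lem:mart}(b) shows that $\Lambda_k>Me^{-\gamma\zeta s}$ with conditional probability at least $1-2e^{-\gamma\zeta s}$. Hence
\begin{equation}
\label{eq:EN}
\E N\le(1+o(1))\,m\big(\gamma(1-3\zeta)s\big)+C\epsilon J .
\end{equation}
By \eqref{eq:layer}, $m(v)\le J$ for $v\ge2$, so $\E N\le CJ$. Lemma~\ref{lem:sim} now gives $\E\,T(X)^2\le C\epsilon J=o(1)$.

\emph{Lower bound on $\E N$.} There is only one candidate in each round, so broken eggs are exposures. Given the seed and $S_0$, the simulated record is determined by $2k$ counts, namely the number of broken eggs of each type in each round. Put
\[
N^*=(1-\zeta)(\ell-s)/\tau',\qquad z=e^{-\tau'}\le1/2 .
\]
The number of vectors of $2k$ nonnegative integers with sum at most $N^*$ is at most
\[
z^{-N^*}(1-z)^{-2k}\le z^{-N^*}e^{4kz}=e^{(1-\zeta)(\ell-s)+\zeta^2\ell/2}\le e^{\ell-s-\zeta^2\ell/2}.
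\]
So for each seed, the records with $N\le N^*$ produce at most $2e^{\ell-\zeta^2\ell/2}$ different estimates over all choices of $S_0$. The source is independent of the seed and has a bounded density. The simulated probability that $N\le N^*$ and $|\hat X-X|\le\ell e^{-\ell}$ is therefore at most $C\ell e^{-\zeta^2\ell/2}=o(1)$. It follows that, in the real process, $N\ge\lceil N^*\rceil$ with probability $1-o(1)$.

Combining this with \eqref{eq:layer} and \eqref{eq:EN},
\begin{align*}
J&\ge(1-o(1))\,\gamma(1-3\zeta)\int_{\zeta\ell}^{(1-\zeta)\ell}\Big\lceil\frac{(1-\zeta)(\ell-s)}{\tau'}\Big\rceil ds\\
&\ge(1-o(1))\,\gamma(1-3\zeta)\int_{\zeta\ell}^{(1-2\zeta)\ell}\lceil u/\tau'\rceil\,du .
\end{align*}
The last integral is at least $\Psi(\ell,\tau')-3\zeta\ell(1+\ell/\tau')$. By Proposition~\ref{prop:psi}, this is at least $(1-9\zeta)\Psi(\ell,\tau')$.
\end{proof}

If $k/\ell\to\infty$, then $\tau'/\log(k/\ell)\to1$. Applying Proposition~\ref{prop:psi} and letting $\zeta\to0$ proves the converse of Theorem~\ref{thm:exact}. The case $k=\infty$ follows because the bound is uniform in $k$ and $\Psi\ge\ell$.

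With $\zeta$ fixed, Proposition~\ref{prop:many} proves the converse of Theorem~\ref{thm:order} for $k\ge\ell$. For any constant $\theta_0$, choosing $\zeta^2\le4/\theta_0$ also gives $R_k(D)\ge c\ell^2$ for $\ell/\theta_0\le k\le\ell$, which is the claimed order in that range.

\subsection{Few rounds}
It remains to treat $\gamma=1$ and $\theta\triangleq\ell/k\ge\theta_0$, where $\theta_0\ge32$ is a large constant. Here the cells shrink from round to round, so that an egg broken in round $j$ can be charged order $j\theta$ nats.

Apply Lemma~\ref{lem:single} with $\beta=2$, so that $J\le2R$ for small $D$. Suppose, for a contradiction, that
\begin{equation}
\label{eq:assume}
J\le c_1k\ell e^{\ell/k}=c_1k^2\theta e^\theta
\end{equation}
for a small constant $c_1\le1$. The constants $C$ below depend on neither $c_1$ nor $\theta_0$.

Let $S_0$ be a fixed, sufficiently short interval on which $f_X$ is bounded below. Set $\Delta_0=\delta_0=|S_0|$, $M_0=4$, and $\rho=\lceil e^{3\theta/4}\rceil$. For $j\ge1$ set
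\[
\Delta_j=\delta_j=|S_0|\,k^{-2}\rho^{-j},\qquad M_j=e^{j\theta/8},\qquad\text{so that}\quad\epsilon_j\le2k^{-2}e^{-5j\theta/8}.
\]
Round $1$ has $\rho_1=k^2\rho$ candidates, and each later round has $\rho_j=\rho$. The parts of $E_S$ are now just $a(S)$ and $b(S)$, so distinct candidates have disjoint zones up to null sets.

Say that agent $i$ is \emph{flagged} in round $j$ if $Y_i\in A^S_{U_{ij}}$ for some candidate $S$. Let $F_j\ge N_j$ be the number of agents flagged in round $j$.

\begin{lemma}
\label{lem:flags}
For every $x\in S_0$, $\E_x\sum_jjF_j\le CJ(x)/\theta$.
\end{lemma}

\begin{proof}
An agent flagged in round $j$ is either exposed or has $Y_i\notin E_{S_j}$. In both cases it is never flagged again. A flag in round $j$ with $\Lambda_j>\sqrt{M_j}$ has $\log\Lambda_j-1\ge j\theta/32$. By Lemma~\ref{lem:mart}(a), such flags contribute at most $32J(x)/\theta$.

Now consider flags with $\Lambda_j\le\sqrt{M_j}$. Fix the agent and $\Pi_j$, and let $\phi=g^{U_{ij}}/W_x(q_j)$. This function equals $\lambda_j$ at every $y$ not exposed before round $j$, and is zero elsewhere. A flag of this kind for the candidate $S$ requires $M_jV_S(\phi)<\phi(Y_i)\le\sqrt{M_j}$. Call $S$ \emph{bad} if $V_S(\phi)<M_j^{-1/2}$. The conditional probability of such a flag is at most
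\[
\sum_{S\text{ bad}}\int_{E_S}W_x\min\{\phi,\sqrt{M_j}\}.
\]
Let $S^*$ be the bad candidate for which $a(S^*)$ is lowest. On $a(S)$, for every other bad $S$, we have $V_{S^*}\ge c$. So the lower parts contribute at most
\[
C\delta_j\sqrt{M_j}+CV_{S^*}(\phi)\le CM_j^{-1/2}.
\]
The upper parts are treated in the same way, using the highest $b(S)$.

If a bad $S$ exists, then $V_{S_0}(\lambda_j)=V_{S_0}(\phi)\le2V_S(\phi)<1/2$. By Lemma~\ref{lem:mart}(c), this has probability at most $8J_i(x)$. These flags therefore contribute at most $CJ(x)\sum_jje^{-j\theta/16}\le CJ(x)/\theta$.
\end{proof}

For the rest of the proof let $X$ be uniform on the middle fifth of $S_0$. This density is at most $Cf_X$. Hence the MSE is at most $Ce^{-2\ell}$ and $\E J(X)\le CJ$, where $J$ keeps its original value.

\begin{lemma}
\label{lem:close}
Under \eqref{eq:assume}, $\E\,T(X)^2\le C\theta e^{-\theta/4}$.
\end{lemma}

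\begin{proof}
Lemmas~\ref{lem:sim} and~\ref{lem:flags} give $\sum_{j\ge2}\E\Gamma_j(X)\le C\epsilon_2J\le C\theta e^{-\theta/4}$.

In the first round we gain a further factor $\delta_1$, because the kernels cannot depend on the cell. Here $g=1$ and $\omega=|W_x-V_{S_1}|$. Exposure requires $K(u|y)>4p(u)$, so $\alpha\le4\int\omega\,d_H^2(K_y,p)$. Define
\[
\eta(y)=d_H^2\Big(K_y,\int V_{S_0}(y')K_{y'}\,dy'\Big),
\]
which does not depend on $x$. By convexity, $d_H^2(K_y,p)\le2\eta(y)+2V_{S_1}(\eta)$. Moreover $\omega\le C\delta_1W_x+C\one_{E_{S_1}}$. So \eqref{eq:onestep} is at most
\begin{equation}
\label{eq:first}
C\epsilon_1\Big(\delta_1W_x(\eta)+\int_{E_{S_1}}\eta\Big).
\end{equation}

The cell $S_1$ always lies in the middle third $S'$ of $S_0$. The zones are disjoint, so the average over $X$ of the last integral is at most $C\delta_1$ times the integral of $\eta$ over $a(S')\cup b(S')$. Almost every $y$ in this set has $W_x(y)\ge c$ for all $x$ in one of the outer thirds of $S_0$. The average of \eqref{eq:first} is therefore at most $C\epsilon_1\delta_1\int_{S_0}W_x(\eta)\,dx$.

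As in \eqref{eq:recenter}, $W_x(\eta)\le CJ_{i1}(x)$ for every $x\in S_0$. Summing over agents gives $\E\Gamma_1(X)\le C\epsilon_1\delta_1J\le C\theta e^{-3\theta/8}$.
\end{proof}

Let $Z_j$ be the number of eggs that break in round $j$ of the simulation, over all candidates. Let $\mu_j$ be its conditional mean given $x$ and the earlier rounds. This is a function of $x$ and the earlier record, so it can also be evaluated on the real record.

Since $\gamma=1$, we have $\bar W_S\chi_x\le CW_x$ on $E_S$ for every candidate $S$. By \eqref{eq:inv} and \eqref{eq:egg}, an agent's egg for $S$ breaks with probability at most
\[
C\sum_u\int_{A_u^S}\frac{W_xg^u}{W_x(g)} .
\]
This is $C$ times the real conditional probability that the agent is flagged for $S$. By Lemma~\ref{lem:flags}, the real expectation of $\sum_jj\mu_j$ is at most $CJ/\theta$. So with real probability at least $0.9$,
\begin{equation}
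\label{eq:good}
|\hat X-X|\le Ce^{-\ell}\qquad\text{and}\qquad\sum_jj\mu_j\le\Omega\triangleq Cc_1k^2e^\theta .
\end{equation}
By Lemma~\ref{lem:close}, \eqref{eq:good} has simulated probability at least $0.8$ when $\theta_0$ is large. In the simulation,
\[
\E\sum_jjZ_j\,\one\Big\{\sum_{l\le j}l\mu_l\le\Omega\Big\}\le\Omega ,
\]
because each indicator is known before round $j$. Hence, with simulated probability at least $0.7$,
\begin{equation}
\label{eq:good2}
|\hat X-X|\le Ce^{-\ell}\qquad\text{and}\qquad\sum_jjZ_j\le10\,\Omega .
\end{equation}

Finally we count. Fix the seed. The \emph{outcome} of round $j$ is the cell $S_j$ together with the set of broken eggs. The earlier outcomes determine the eggs of round $j$. As $x$ increases through $S_{j-1}$, the index of $S_j$ and the numbers of broken eggs of the two types are monotone, and these three numbers determine the outcome. So for every $z$, at most $2z+\rho_j$ outcomes have $z$ or fewer broken eggs.

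List the outcomes of the round in order of their number of broken eggs. The outcome that occurs has rank $r_j\le2Z_j+\rho_j$, and the ranks $(r_1,\dots,r_k)$ determine the record. On the event \eqref{eq:good2},
\[
\sum_jjr_j\le\Omega'\triangleq20\,\Omega+2k^2\rho\le Ck^2e^\theta\big(c_1+e^{-\theta/4}\big).
\]
The unit cubes $\prod_j(r_j-1,r_j]$ are disjoint and lie in the simplex $\{v\ge0:\sum_jjv_j\le\Omega'\}$. The volume of this simplex is $\Omega'^k/(k!)^2\le(e^2\Omega'/k^2)^k$, and it bounds the number of estimates that can occur on \eqref{eq:good2}. Since $X$ has a bounded density and $k\theta=\ell$,
\[
0.7\le Ce^{-\ell}\Big[Ce^\theta\big(c_1+e^{-\theta/4}\big)\Big]^k=C\Big[C\big(c_1+e^{-\theta/4}\big)\Big]^k .
\]
For small $c_1$ and large $\theta_0$, this fails for every $k\ge1$. Thus \eqref{eq:assume} is false, and $R\ge J/2\ge\frac{c_1}{2}k\ell e^{\ell/k}$. The proof of Theorem~\ref{thm:order} is complete.

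\section{Discussion}
\label{sec:disc}
For the channels of Theorem~\ref{thm:order}, the number of rounds moves the distortion from polynomial decay, through stretched exponential decay, to exponential decay. Interaction never fully replaces convening. The remaining factor $1+\gamma$ depends only on how the observation density behaves at its end points. Within the class considered here, the source density affects neither this factor nor the order of decay.

The converse uses the rate only through $H(\Pi)\le nR$, so it also covers variable-length codes. The scheme needs no binning, and it uses $O(D^{-\gamma/2})$ agents, each of whom reports at most once per source letter.

Several cases remain open. For $k=O(\ell)$ we have not found the leading constant. For $\gamma>1$ and $k=o(\ell)$ we have the upper bound \eqref{eq:short} but no matching converse. Densities that are unbounded at an end point, including the Clayton copula example of \cite{VV}, fall outside Property~\ref{prop:edge}. For such densities the likelihood of a report is no longer monotone in the source, and the counting argument would have to change.

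\appendix
The first proposition is a form of the known subadditivity of the Hellinger distance; see \cite{Jayram}. We include a short proof.

\begin{proposition}
\label{prop:chain}
Let $P$ and $Q$ be laws of a finite random sequence. Let $h_s^2$ be the squared Hellinger distance between their conditional laws of the $s$th term given the earlier terms, and let $\Gamma=\E_P\sum_sh_s^2$. Then the total variation distance between $P$ and $Q$ is at most $7\sqrt\Gamma$.
\end{proposition}

\begin{IEEEproof}
We may assume $\Gamma\le1$. Let $(1+\xi_s)^2$ be the ratio of the conditional density under $Q$ to that under $P$, evaluated at the $s$th term, with $\xi_s\ge-1$. Under $P$, the conditional mean of $\xi_s$ is $-h_s^2/2$ and its conditional second moment is at most $h_s^2$. Hence
\[
\E_P\sum_s\xi_s^2\le\Gamma,\qquad \E_P\Big|\sum_s\xi_s\Big|\le\sqrt\Gamma+\Gamma/2 .
\]
Moreover,
\[
1-\prod_s(1+\xi_s)^2\le2\Big|\sum_s\xi_s\Big|+4\sum_s\xi_s^2 .
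\]
This is trivial if $\sum_s\xi_s^2>1/4$. Otherwise it follows from $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. The total variation distance is the $P$-expectation of the positive part of the left side, so it is at most $2\sqrt\Gamma+5\Gamma$.
\end{IEEEproof}

\begin{proposition}
\label{prop:psi}
The function $\Psi(\ell,\tau)$ is increasing in $\ell$, nonincreasing in $\tau$, and equal to $\ell$ for $\tau\ge\ell$. It satisfies
\[
\tfrac13\,\ell(1+\ell/\tau)\le\Psi(\ell,\tau)\le\ell(1+\ell/\tau).
\]
Changing $\ell$ or $\tau$ by a factor $1+o(1)$ changes $\Psi$ by a factor $1+o(1)$.
\end{proposition}

\begin{IEEEproof}
The first claims follow from the integral formula and from $\max\{1,u/\tau\}\le\lceil u/\tau\rceil\le1+u/\tau$ for $u>0$. For $\beta\ge1$,
\[
\beta\,\Psi(\ell,\tau/\beta)=\Psi(\beta\ell,\tau)\le\Psi(\ell,\tau)+(\beta-1)\ell(1+\beta\ell/\tau)\le\big(1+3\beta(\beta-1)\big)\Psi(\ell,\tau),
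\]
which gives the last claim.
\end{IEEEproof}
\end{document}
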